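# Compressive Learning of Multi-layer Perceptrons: How Far Can Boundedness of the Activation Be Relaxed?

Claude

*Autonomous unpublished manuscript*

***Abstract*—Kabán showed that a 2-layer sigmoidal network, trained on $N$ examples randomly projected to $k$ dimensions, has estimation error of order $\sqrt{k/N}$ whatever its width $M$. Only the $\ell_1$ norm of the output weights needs a constraint. The case of unbounded activations was left open. We prove that this guarantee fails for every Lipschitz activation that is not the sum of an affine function and a bounded one, however slowly it grows. For each such activation and $k\ge2$, a network with $4\lceil n/(k-1)\rceil$ hidden units and arbitrarily small output weights fits any labels on almost every set of $n$ points in $\mathbb R^k$. This width is optimal up to a constant factor. Consequently, for $M\ge4$, every sample error minimiser has expected excess absolute loss $\Omega(\min\{1,\sqrt{Mk/N}\})$ on a problem whose optimal network is constant. Conversely, the width-independent guarantee does extend to Lipschitz activations that are affine plus a function of bounded variation. For Lipschitz activations with convex or concave tails, the two results give an exact dichotomy.**

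***Index Terms*—Lower bounds, Random projection, Multi-layer perceptron, Memory capacity**

## I. Introduction

Random projection (RP) saves computation, and it can also act as a regulariser. Kabán [10] made this precise for 2-layer networks with sigmoidal activations: once the inputs have been projected, neither the width nor the first layer weights need to be restricted. The concluding section of [10] asks whether something similar holds for unbounded activations. We answer that question here.

Let $\mathcal H$ be the class of networks

$$h(x)=u+\sum_{i=1}^M v_i\,\sigma(w_i^Tx),\qquad \|v\|_1\le C_v, \tag{1}$$

where $u\in\mathbb R$ and $w_i\in\mathbb R^d$ are unrestricted. Requiring $\|v\|_1=C_v$, as in [10], changes nothing below. Unless stated otherwise, $\sigma$ is $L_\sigma$-Lipschitz. For a $k\times d$ matrix $R$, let $\mathcal H_R$ be the same class on $\mathbb R^k$, applied to $Rx$.

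Labels lie in $[-1,1]$, and predictions are clipped to this interval before the loss is evaluated. The loss $\ell$ is bounded, and $L_\ell$-Lipschitz in the prediction. We write $\mathrm E[\ell\circ h]$ for the risk, and measure *excess risk* against $\inf_{h\in\mathcal H}\mathrm E[\ell\circ h]$. Given $N$ i.i.d. examples, independent of $R$, let $\hat h_R$ be a minimiser of the sample error over $\mathcal H_R$.

For a sigmoid with values in $[-b,b]$, and leaving aside the dependence on the confidence level, Theorem 2.1 of [10] bounds the excess risk of $\hat h_R$ by

$$cL_\ell\, b(1+C_v)\sqrt{k/N}+g_k. \tag{2}$$

Here and below $c$ denotes a positive absolute constant. The distortion term is

$$g_k=L_\ell L_\sigma\|v^*\|_2\|W^*\|_{Fro}\sqrt{2/k}\;\mathrm E\|x\|_2\cdot\mathbf 1\big(k<\operatorname{rank}\mathrm E[xx^T]\big),$$

where $v^*,W^*$ are the weights of an optimal network $h^*$. This term does not rely on boundedness, so the question concerns the first term of (2).

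For the ReLU the constraint on $v$ is clearly void, since scale can be moved between the layers. Slowly growing activations have no such symmetry, and they look much more promising. Take $\sigma(t)=\log(1+|t|)$ and a standard Gaussian input $z$. Since $|\sigma(rt)-\sigma(r)|\le|\log|t||$ for $r\ge0$, every network (1) satisfies

$$\mathrm E\Big|h(z)-u-\sum_i v_i\sigma(\|w_i\|_2)\Big|\le c\,C_v. \tag{3}$$

Thus for small $C_v$ the class consists of nearly constant functions, at any width. We shall see that it nevertheless fits arbitrary labels on a number of points proportional to its number of parameters.

## II. Main results

The deciding quantity is the uniform distance from $\sigma$ to the affine functions:

$$b_\sigma=\inf_{a,a'\in\mathbb R}\ \sup_{t\in\mathbb R}|\sigma(t)-at-a'|\in[0,\infty]. \tag{4}$$

It equals 1 for $\tanh t$ and for $t+\tanh t$. It is infinite for ReLU, softplus, $\operatorname{arcsinh}t$, $\log(1+|t|)$ and $\log\log(e+|t|)$.

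*Theorem 2.1:* Let $\sigma$ be Lipschitz, $k\ge2$, $n\ge1$ and $M=4\lceil n/(k-1)\rceil$. For Lebesgue almost every $(z_1,\dots,z_n)\in(\mathbb R^k)^n$ the following holds. For every $y\in\mathbb R^n$ with $\|y\|_\infty<b_\sigma$ there are $w_1,\dots,w_M\in\mathbb R^k$ such that

$$\sum_{i=1}^M(-1)^i\sigma(w_i^Tz_j)=y_j,\qquad j=1,\dots,n. \tag{5}$$

After rescaling, the fixed output weights $\pm C_v/M$ fit all labels smaller in magnitude than $C_vb_\sigma/M$. If $b_\sigma=\infty$, they fit *all* labels, for *every* $C_v>0$. No smoothness, monotonicity or regularity of growth is assumed.

The condition $b_\sigma=\infty$ is necessary for this. Otherwise every network lies within a fixed distance of an affine function, so not all labels on $k+2$ points can be fitted.

The width is also optimal up to a constant factor. The map from the $M(k+1)+1$ parameters to the $n$ outputs is locally Lipschitz, so its image has measure zero if $M(k+1)+1<n$.

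The consequence for compressive learning is as follows.

*Theorem 2.2:* Let $\sigma$ be Lipschitz with $b_\sigma=\infty$, and let $\ell$ be the absolute loss. Let $C_v>0$, $M\ge4$, $2\le k\le d$, and $n=\min\{N,\lfloor M/4\rfloor(k-1)\}$.

(a) Let $R$ be any random $k\times d$ matrix. For almost every $(x_1,\dots,x_n)\in(\mathbb R^d)^n$ there is a distribution, with inputs uniform on these points, that has the following properties. A constant network with $W^*=0$ is optimal, so $g_k=0$. Almost surely on the event $\operatorname{rank}R=k$, sample error minimisers exist, and every choice of them has excess risk, in expectation over the training set, at least

$$\frac1{128}\sqrt{\frac nN}\ \ge\ c\min\Big\{1,\sqrt{\frac{Mk}N}\Big\}. \tag{6}$$

(b) For every learning algorithm, even one that sees the uncompressed data, there is a distribution on which its expected excess risk is at least (6). The inputs lie in the unit ball of a $k$-dimensional subspace, so again $g_k=0$.

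Hence slow growth of $\sigma$ does not translate into slow growth with $M$. The full parameter count appears as soon as $b_\sigma=\infty$. In general (6) can be improved by at most a logarithmic factor, because the ReLU class has pseudo-dimension $O(Mk\log(Mk))$ [2].

### A. Which activations does the projection regularise?

When $b_\sigma$ is finite, it takes over the role of $b$ in (2).

*Theorem 2.3:* Let $\sigma$ be Lipschitz with $b_\sigma<\infty$, and let $k\le d$.

(a) Suppose that $\sigma(t)-at$ has total variation $V<\infty$ for some $a$. Let $R$ have i.i.d. $N(0,1/k)$ entries, and let $\mathrm E\|x\|_2^2<\infty$. Then, for any $h^*\in\mathcal H$, the risk of $\hat h_R$, averaged over $R$ and the training set, is at most

$$\mathrm E[\ell\circ h^*]+cL_\ell(1+C_vV)\sqrt{k/N}+g_k. \tag{7}$$

(b) Suppose that $16<(C_vb_\sigma)^2\le\min\{M,k\}$. For every learning algorithm there is a distribution with $g_k=0$ on which its expected excess absolute loss is at least $c\min\{1,C_vb_\sigma\sqrt{k/N}\}$.

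If $\sigma(t)-at$ is bounded and has $p$ monotone pieces, then $V\le2pb_\sigma$. So for $\tanh t$, and for the unbounded $t+\tanh t$, the two parts agree up to a constant in the range covered by (b).

Some regularity is needed in (a). By Kronecker's theorem a single sine unit approximates any signs on any rationally independent points. For the same reason, (2) should be read as a statement about sigmoids rather than all bounded Lipschitz functions.

Consider now the absolute loss and Gaussian $R$. Say that *RP regularises* $\sigma$ if, for all $k\ge2$ and $C_v>0$, the expected excess risk of $\hat h_R$ is at most $\epsilon_N+g_k$, where $\epsilon_N\to0$ independently of $M$, $d$ and the distribution.

*Corollary 2.4:* If RP regularises a Lipschitz $\sigma$, then $b_\sigma<\infty$. The converse holds if, for some $T$, $\sigma$ is convex or concave on each of $(-\infty,-T]$ and $[T,\infty)$.

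The first claim is Theorem 2.2(a) with $M=4N$. For the second, a bounded convex or concave function on a half-line is monotone, so Theorem 2.3(a) applies.

### B. Beyond Lipschitz activations

With more hidden units we can treat all continuous activations, and replace "almost every" by an explicit condition.

*Proposition 2.5:* For continuous $\sigma$ and $k\ge2$, the following are equivalent.

(i) $\sigma$ is not the sum of a polynomial and a bounded function.

(ii) For all $C_v>0$ and $n\ge1$, any real labels on any $n$ non-zero, pairwise non-parallel points of $\mathbb R^k$ are fitted exactly by a network (1) with $M=n+1$.

## III. Comparison with previous work

Width-independent bounds that constrain only the output layer go back to Gurvits and Koiran [8] and Bartlett [1], and assume bounded units. The Frobenius norm bound on the distortion appears in [12], and the analysis of compressive distortion is developed further in [11].

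For unbounded activations, width-independent bounds are available when the first layer is norm-constrained as well [7], [18]. Theorem 2.2 shows that RP cannot replace such a constraint when $b_\sigma=\infty$. The width-dependent lower bounds of [18] concern non-smooth activations under a spectral norm constraint. Ours depend on the behaviour of $\sigma$ at large scales.

The closest relatives of Theorem 2.1 are results on memory capacity. Baum [3] fitted binary labels on $n$ points in general position with $O(\lceil n/k\rceil)$ threshold units. For real labels, with hidden biases allowed and output weights unrestricted, the following is known.

*Theorem 3.1 ([17], [4], [15]):* Arbitrary labels on $n$ points of $\mathbb R^k$ can be fitted exactly with:

1. $n$ units, if the points are distinct and $\sigma$ is continuous and not a polynomial [17];
2. $4\lceil n/k\rceil$ units, if the points are in general position and $\sigma$ is the ReLU [4];
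3. about $2n/k$ units, if the points are generic and $\sigma$ is real analytic and non-polynomial near some point [15].

Tangent kernel arguments also treat broad classes of activations on random data, with logarithmic overheads in the width [16].

For the ReLU, homogeneity turns item 2 into a statement about small output weights. For general $\sigma$ these results give no such control. Indeed, items 1 and 3 apply to $\tanh$, for which that control is impossible. Theorem 2.1 attains the optimal order of width with prescribed, arbitrarily small output weights, for exactly those Lipschitz activations that permit it.

Even with unrestricted output weights, Theorem 2.1 extends exact fitting at width $O(\lceil n/k\rceil)$ to *every* non-affine Lipschitz activation, which to our knowledge is new. The constant in item 3 is better than ours for the activations it covers.

We borrow from [3], [4] the idea of splitting the points into groups that lie on hyperplanes. Those constructions use the shape of a particular activation to cancel the output away from each hyperplane. Our new ingredient is a recurrence argument that obtains this cancellation from Lipschitz continuity alone.

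## IV. Proof of Theorem 2.1

Part I finds a pair of units whose difference has a large range. Part II makes that difference almost constant at the points outside a given hyperplane. Part III assembles the network.

### A. Part I: An increment with large range

The first lemma is a form of Hyers' stability theorem [9]. We include the short proof for Lipschitz functions.

*Lemma 4.1:* Let $0<B<b_\sigma$. There are $\rho>0$ and $\beta_-,\beta_0,\beta_+\in\mathbb R$, with $\beta_0$ between the other two, such that $\varphi(t)=\sigma(t+\rho)-\sigma(t)$ satisfies

$$\varphi(\beta_\pm)=\varphi(\beta_0)\pm B. \tag{8}$$

*Proof:* By the intermediate value theorem, it suffices to find $\rho$ with $\sup\varphi-\inf\varphi>2B$. Suppose there is none.

As $\sigma$ is Lipschitz, $\sigma(T_l)/T_l$ converges to some $a$ along a sequence $T_l\to\infty$. Fix $\rho>0$ and put $q_l=\lfloor T_l/\rho\rfloor$. Then

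$$\frac1{q_l}\sum_{q=0}^{q_l-1}\varphi(q\rho)=\frac{\sigma(q_l\rho)-\sigma(0)}{q_l}\longrightarrow a\rho .$$

Each of these averages is within $2B$ of every value of $\varphi$. Therefore $|\sigma(t+\rho)-\sigma(t)-a\rho|\le2B$ for all $t$ and all $\rho>0$. The values of $\sigma(t)-at$ thus lie in an interval of length $2B$. This gives $b_\sigma\le B$, a contradiction. ∎

### B. Part II: Recurrence along almost every ray

*Lemma 4.2:* Let $\chi$ be a Borel colouring of $\mathbb R^r$ with finitely many colours, and let $s\in\mathbb R^r$. For almost every $a\in\mathbb R^r$ there are positive integers $\lambda,\lambda'$ with

$$\chi(\lambda a+s)=\chi(\lambda'a).$$

*Proof:* Let $E$ be the set of those $a$ in a fixed ball for which no such integers exist. It is Borel, and it suffices to show that it is null.

For each colour $p$ put $f_{p,\lambda}(a)=\mathbf 1(\chi(\lambda a)=p)$. The unit ball of $L^\infty(\mathbb R^r)$ is weak-star sequentially compact. So along some sequence $\lambda_l\to\infty$ we have $f_{p,\lambda_l}\to f_p$ weak-star for every $p$, and $\sum_pf_p=1$ almost everywhere.

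The translates $f_{p,\lambda_l}(\cdot+s/\lambda_l)$ have the same limit $f_p$, because $s/\lambda_l\to0$ and translation is continuous in $L^1$. Also $f_{p,\lambda}(a+s/\lambda)=\mathbf 1(\chi(\lambda a+s)=p)$. By the definition of $E$,

$$\int_E f_{p,\lambda_l}(a+s/\lambda_l)\,f_{p,\lambda_{l'}}(a)\,da=0\qquad\text{for all }l,l'.$$

Letting first $l'\to\infty$ and then $l\to\infty$ gives $\int_Ef_p^2=0$ for every $p$. Since the $f_p$ sum to 1, the set $E$ is null. ∎

We apply this to a colouring that records the local shape of $\sigma$.

*Lemma 4.3:* There is a Borel null set in $\mathbb R^r$ such that every $a$ outside it has the following property. For all $s\in\mathbb R^r$ and $U,\epsilon>0$ there are $\lambda,\lambda'$ such that each of the functions

$$t\mapsto\sigma(\lambda a_j+s_j+t)-\sigma(\lambda'a_j+t),\qquad j=1,\dots,r, \tag{9}$$

has oscillation (supremum minus infimum) at most $\epsilon$ on $[-U,U]$.

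*Proof:* First fix $s\in\mathbb Q^r$ and rational $U,\delta>0$. Take a finite $\delta$-net $G$ of $[-U,U]$. Colour $x\in\mathbb R^r$ by the list of integers

$$\big\lfloor(\sigma(x_j+t)-\sigma(x_j))/\delta\big\rfloor,\qquad j\le r,\ t\in G.$$

There are finitely many colours, since $|\sigma(x_j+t)-\sigma(x_j)|\le L_\sigma U$.

For almost every $a$, Lemma 4.2 gives $\lambda,\lambda'$ for which each function (9) is within $\delta$ of its value at 0 on $G$. It is then within $(1+2L_\sigma)\delta$ of that value on all of $[-U,U]$.

Discard the countably many null sets belonging to rational $(s,U,\delta)$. An arbitrary $s$ is within $\delta$ of a rational vector in every coordinate, and this replacement changes (9) by at most $L_\sigma\delta$. The oscillation is therefore at most $(2+6L_\sigma)\delta$. Enlarging $U$ to a rational and taking $\delta$ small completes the proof. ∎

### C. Part III: Construction of the network

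Split $\{1,\dots,n\}$ into $m=\lceil n/(k-1)\rceil$ groups $S$ of size at most $k-1$. For almost every configuration, the points in each group are linearly independent. Let $\nu_S$ be a unit vector orthogonal to the points of $S$, chosen as a Borel function of those points alone.

With the points of $S$ fixed, the vector $(\nu_S^Tz_j)_{j\notin S}$ is the image of the remaining points under a surjective linear map. By Fubini's theorem, for almost every configuration and every $S$, this vector avoids the null set of Lemma 4.3. Fix such a configuration. This choice does not involve $y$.

Given $y$, choose $B$ with $\|y\|_\infty<B<b_\sigma$, and put $\epsilon=(B-\|y\|_\infty)/m$. Take $\rho,\varphi,\beta_0,\beta_\pm$ from Lemma 4.1, and let $I$ be the closed interval with endpoints $\beta_\pm$.

In each group choose dual vectors $z_j^*$, so that $(z_j^*)^Tz_{j'}=\mathbf 1(j=j')$ for $j,j'\in S$. For $\theta\in I^n$ define

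$$e_S=\sum_{j\in S}z_j^*,\qquad \omega_S(\theta)=\sum_{j\in S}\theta_jz_j^*.$$

Let $U>0$ bound $|\omega_S(\theta)^Tz_j|$ over all $S$, $j$ and $\theta\in I^n$. For each $S$, apply Lemma 4.3 with $a_j=\nu_S^Tz_j$ and $s_j=\rho\,e_S^Tz_j$ for $j\notin S$, obtaining $\lambda_S,\lambda_S'$. If $m=1$, any values will do. Consider the pair of units

$$F_S(\theta,z)=\sigma\big((\lambda_S\nu_S+\rho e_S+\omega_S(\theta))^Tz\big)-\sigma\big((\lambda_S'\nu_S+\omega_S(\theta))^Tz\big).$$

For $j\in S$ we have $F_S(\theta,z_j)=\varphi(\theta_j)$ exactly. For $j\notin S$, the oscillation of $F_S(\theta,z_j)$ over $\theta\in I^n$ is at most $\epsilon$, by (9).

The values at points outside $S$ may be large, so we subtract a reference copy. Let $\theta^\circ=(\beta_0,\dots,\beta_0)$, and set

$$f_\theta(z)=\sum_S\big(F_S(\theta,z)-F_S(\theta^\circ,z)\big).$$

This has $2m$ units with coefficient $+1$ and $2m$ with coefficient $-1$, as (5) requires. For all $j$ and $\theta\in I^n$,

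$$\big|f_\theta(z_j)-(\varphi(\theta_j)-\varphi(\beta_0))\big|\le(m-1)\epsilon. \tag{10}$$

By (8) and (10), the continuous function $\theta\mapsto f_\theta(z_j)-y_j$ is at least $\epsilon$ on the face $\theta_j=\beta_+$ of $I^n$. It is at most $-\epsilon$ on the face $\theta_j=\beta_-$.

The Poincaré–Miranda theorem [14] states that $n$ continuous functions on an $n$-dimensional cube have a common zero if, for each $j$, the $j$-th is non-negative on one face of the $j$-th opposite pair and non-positive on the other. At such a zero, $f_\theta$ satisfies (5). ∎

## V. Proofs of the remaining results

Say that a class *shatters* a set if its clipped outputs realise every pattern of values $\pm1$ on that set.

### A. Proof of Theorem 2.2

We use the classical biased coin argument; see [5].

*Lemma 5.1:* Let $n\le N$ and $\epsilon=\frac1{16}\sqrt{n/N}$. For $\tau\in\{\pm1\}^n$, let $\mathcal D_\tau$ have inputs uniform on $x_1,\dots,x_n$, and labels $\pm1$ with $\mathrm E[y\mid x_j]=\epsilon\tau_j$. Use the absolute loss.

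(a) Suppose $\mathcal H_R$ shatters $Rx_1,\dots,Rx_n$. Under $\mathcal D_{(1,\dots,1)}$ the constant 1 is optimal, and every choice of $\hat h_R$ has expected excess risk at least $\epsilon/8$.

(b) Suppose $\mathcal H$ shatters $x_1,\dots,x_n$. Then every algorithm has expected excess risk at least $7\epsilon/8$ under some $\mathcal D_\tau$.

*Proof:* For $|p|\le1$ and $y=\pm1$ the loss is $1-py$. In both parts $\mathcal H$ realises $\tau$. Hence a predictor with clipped values $p_j$ has excess risk

$$\frac\epsilon n\sum_{j=1}^n(1-\tau_jp_j). \tag{11}$$

Let $N_j$ count the occurrences of $x_j$ in the sample. By Pinsker's inequality, $t$ independent signs of mean $\pm\epsilon$ are within total variation distance $\epsilon\sqrt{t/2}$ of $t$ fair signs.

(a) By shattering, minimisers exist, and each has $p_j=-1$ whenever the labels seen at $x_j$ have negative sum. We have $1\le N_j\le8N/n$ with probability at least $1-e^{-1}-1/8>1/2$. Given such an $N_j$, fair signs have negative sum with probability at least $1/4$. Our signs then do so with probability at least $1/4-2\epsilon\sqrt{N/n}=1/8$. Thus $\Pr\{p_j=-1\}\ge1/16$, and (11) has expectation at least $\epsilon/8$.

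(b) Draw $\tau$ uniformly. Condition on the training inputs and on the signs other than $\tau_j$. The two possible laws of the sample are within total variation distance $\epsilon\sqrt{2N_j}$. Therefore $\mathrm E[\tau_jp_j]\le\epsilon\sqrt{2N/n}\le1/8$. Averaging (11) proves the claim. ∎

Now let $M'=4\lceil n/(k-1)\rceil$, which is at most $M$. Apply Theorem 2.1 to the targets $M'y/C_v$, multiply (5) by $C_v/M'$, and give any remaining units zero output weight. This shows that the networks (1) on $\mathbb R^k$ shatter almost every $n$-tuple.

A matrix of rank $k$ pulls null sets back to null sets. By Fubini's theorem, for almost every $(x_1,\dots,x_n)$, the points $Rx_j$ are shattered almost surely on the event $\operatorname{rank}R=k$. Lemma 5.1(a) now gives Theorem 2.2(a).

For Theorem 2.2(b), take a shattered tuple in the unit ball of $\mathbb R^k\subseteq\mathbb R^d$ and use Lemma 5.1(b). The inequality in (6) follows from $\lfloor M/4\rfloor(k-1)\ge Mk/14$. ∎

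### B. Proof of Theorem 2.3

*Part (a).* Write $\sigma(t)=at+a'+\sigma_0(t)$ with $\sigma_0(-\infty)=0$. Then

$$\sigma_0(t)=\int\mathbf 1(t\ge s)\,\sigma_0'(s)\,ds,\qquad \int|\sigma_0'|=V.$$

Each network is therefore $A+f$, where $A$ is affine and $f$ is an integral of half-space indicators against a signed measure of total variation at most $C_vV$.

Put $K=1+C_vV$. Since $|f|\le K-1$, the clipped prediction is unchanged if we replace $A$ by its truncation to $[-K,K]$, namely

$$A_K=-K+\int_{-K}^K\mathbf 1(A\ge s)\,ds.$$

Thus $A_K+f$ is an integral of indicators of half-spaces, including the whole space, against a signed measure of total variation at most $4K$.

Half-spaces have VC dimension $k+1$, and hence Rademacher complexity at most $c\sqrt{k/N}$ [19]. By symmetrisation and contraction, for each fixed $R$ the expected risk of $\hat h_R$ exceeds that of any fixed member of $\mathcal H_R$ by at most $cL_\ell K\sqrt{k/N}$.

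If $k\ge\operatorname{rank}\mathrm E[xx^T]$, then $R$ is almost surely injective on the span of the input distribution. In that case $\mathcal H_R$ contains a copy of $h^*$.

Otherwise, following [10], compare with the network obtained from $h^*$ by replacing each $w_i^*$ with $Rw_i^*$. Its risk exceeds that of $h^*$ by at most

$$L_\ell L_\sigma\|v^*\|_2\,\mathrm E_x\|W^{*T}(R^TR-I)x\|_2.$$

The expectation over $R$ is at most $g_k$, by Jensen's inequality and the Gaussian identity

$$\mathrm E_R\|W^T(R^TR-I)x\|_2^2=\big(\|W\|_{Fro}^2\|x\|_2^2+\|W^Tx\|_2^2\big)/k.$$

This proves (7).

*Part (b).* Put $Q=(C_vb_\sigma)^2$. It suffices to shatter $ckQ$ points of $\mathbb R^k$, and then apply Lemma 5.1(b) to as many of them as $N$ allows.

If $Q<257$, Theorem 2.1 shatters $k-1$ points with four units, since $4/C_v<b_\sigma$. This is enough. Otherwise let

$$m=\lfloor Q/257\rfloor,\qquad r=64m,\qquad B=16\sqrt m/C_v<b_\sigma.$$

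We need a standard embedding of Kashin type [13]. For independent uniform $\xi_1,\dots,\xi_r\in\{\pm1\}^m$, symmetrisation and contraction give

$$\mathrm E\sup_{\|\mu\|_2=1}\Big(\mathrm E|\xi_1^T\mu|-\frac1r\sum_{i=1}^r|\xi_i^T\mu|\Big)\le2\sqrt{m/r}=\frac14.$$

Khintchine's inequality gives $\mathrm E|\xi_1^T\mu|\ge1/2$ for unit $\mu$. So some choice of the $\xi_i$ satisfies

$$\frac1r\sum_i|\xi_i^T\mu|\ \ge\ \frac{\|\mu\|_2}4\ \ge\ \frac{\|\mu\|_1}{4\sqrt m}\qquad\text{for all }\mu.$$

Comparing support functions, every vector in $[-1,1]^m$ equals $\frac{4\sqrt m}r\sum_i\theta_i\xi_i$ for some $\theta\in[-1,1]^r$.

Consider the $m(k-m)\ge ckQ$ points $(e_p,e_q)\in\mathbb R^m\times\mathbb R^{k-m}$ formed from standard basis vectors. Given signs $y_{pq}$, choose $\theta_{iq}\in[-1,1]$ with

$$y_{pq}=\frac{4\sqrt m}r\sum_i\theta_{iq}\xi_{ip}.$$

By Lemma 4.1 and continuity, there are $\beta_{iq}$ with $\varphi(\beta_{iq})-\varphi(\beta_0)=B\theta_{iq}$. Let $\alpha_{ip}=\rho(1+\xi_{ip})/2$. Then

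$$\sigma(\alpha_{ip}+\beta_{iq})-\sigma(\rho-\alpha_{ip}+\beta_{iq})-\sigma(\alpha_{ip}+\beta_0)+\sigma(\rho-\alpha_{ip}+\beta_0)=B\theta_{iq}\xi_{ip}.$$

Each argument is a function of $p$ plus a function of $q$, so each of the four terms is a hidden unit evaluated at $(e_p,e_q)$. Summing over $i$ with the factor $C_v/(4r)$ gives $y_{pq}$. This uses $4r\le M$ units, and $\|v\|_1=C_v$. ∎

### C. Proof of Proposition 2.5

Assume (i), and let $\mathcal K\subseteq\mathbb R^n$ be the convex hull of the vectors $\pm(\sigma(w^Tz_j))_{j\le n}$, $w\in\mathbb R^k$. If $\mathcal K=\mathbb R^n$, then Carathéodory's theorem applied to $y/C_v$ gives the network required in (ii).

Otherwise $\mathcal K$ lies in a half-space. By symmetry there are $\mu\ne0$ and $A<\infty$ with

$$\Big|\sum_j\mu_j\sigma(w^Tz_j)\Big|\le A\qquad\text{for all }w. \tag{12}$$

Say $\mu_1\neq0$. If $n=1$, then $\sigma$ is bounded, contrary to (i). For $n\ge2$ we use the classical differencing device for ridge functions [6].

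For each $j\ge2$ choose $p_j$ with $p_j^Tz_j=0$ and $p_j^Tz_1=1$. Take successive differences of the sum in (12), as a function of $w$, with steps $\rho p_2,\dots,\rho p_n$. Every term except the first vanishes. Writing $\Delta_\rho\sigma(t)=\sigma(t+\rho)-\sigma(t)$, we get

$$|\Delta_\rho^{\,n-1}\sigma(t)|\le A':=2^{n-1}A/|\mu_1|\qquad\text{for all }t,\rho.$$

Whitney's theorem [20] states that a continuous function satisfying this bound is, on every compact interval, within $c_nA'$ of a polynomial of degree at most $n-2$. The constant $c_n$ depends only on $n$.

The polynomials obtained for $[-T,T]$, $T=1,2,\dots$, are uniformly bounded on $[-1,1]$, so their coefficients converge along a subsequence. The limiting polynomial is within $c_nA'$ of $\sigma$ on all of $\mathbb R$. This contradicts (i).

Conversely, suppose $\sigma$ is a polynomial of degree at most $r$ plus a bounded function. The output vectors of the networks (1) then lie within a fixed distance of a subspace of dimension at most $\binom{k+r}r$. So (ii) fails for larger $n$. ∎

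## VI. Conclusions and outlook

We have determined how far the boundedness assumption of [10] can be relaxed when the first layer is left unconstrained. A linear term may be added to a sigmoid without losing the width-independent guarantee. For any Lipschitz activation at infinite distance from the affine functions, the output constraint no longer limits the order of the memory capacity, and the error of the compressive learner depends on $Mk$. Example (3) shows that this can happen even when every network in the class is close to a constant on average.

Our interpolating networks may have very large first layer weights, and the recurrence argument gives no estimate of their size. It would be useful to know how the dependence on width sets in as a bound on these weights is relaxed.

Two further questions remain open. One is whether the width in Proposition 2.5 can be reduced to $O(\lceil n/k\rceil)$ on generic points for all the activations it covers. The other is which bounded activations of infinite variation are regularised by random projection.
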